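# POLICY IMPROVEMENT WITHOUT PATIENCE FOR ADDITIVE REWARD AND ADDITIVE TRANSITION STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourque and Raghavan solve finite zero-sum additive reward, additive transition (ARAT) games with average payoffs by making one player wait while the other improves, using Veinott's test in addition to Howard's. We show that the extra test is needed only because of the waiting. Without it, their algorithm can be forced into a cycle on four states. But if either player may move at any time, then from every pure stationary pair some sequence of Howard improvements leads to a pair which admits none. Random improvement therefore finds optimal strategies with probability one. Both statements extend to every order of sensitive discount optimality. The positive one follows from a theorem on discounted games: switches with advantage greater than $\eta$ suffice to bring all advantages down to $C\eta$, where $C$ depends on the transition probabilities but not on the rewards or the discount factor. We do not prove a polynomial bound on the number of steps.

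*2020 Mathematics Subject Classification.* Primary: 91A15, 91A05; Secondary: 90C40.

*Key words and phrases.* Stochastic games, additive reward additive transition, policy iteration, sensitive discount optimality, weak acyclicity.

## 1. Preliminaries.

### 1.1. Introduction.

In the stochastic games of Shapley [16], two players with opposite interests share control of a Markov chain. If rewards and transitions are sums of one term for each player, the game is called ARAT, and both players have pure stationary optimal strategies [15]. Games of perfect information are of this kind.

When only one player has choices, the average payoff problem is solved by the method of Howard [10] and Blackwell [3]. One computes the average payoff $v$ and the deviation $y$ of the current strategy, and adopts actions which look better in the light of these two vectors. We call this comparison *Howard's test*.

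For two players the usual approach, going back to Hoffman and Karp [9], is *patient*: player 2 changes her strategy only after player 1 has finished improving his. This works for discounted games [14]. For average payoffs with unrestricted chain structure, the existing algorithms add something to Howard's test. Cochet-Terrasson and Gaubert [5] and Akian et al. [1] replace the deviation by a vector obtained from the previous one through a nonlinear spectral projection. Avrachenkov et al. [2] work with the whole discounted payoff as a rational function of the discount factor. Bourque and Raghavan [4] keep $v$ and $y$, and require player 1 also to apply the test of Veinott [19], which involves a third vector $z$.

Bourque and Raghavan report that this third vector was seldom used in their experiments. We ask what it is for. Does Howard's test reveal too few improvements to solve a game, or does the difficulty lie in the order in which they are made?

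The difficulty lies entirely in the order. Howard's and Veinott's tests are the members of order 0 and 1 in a sequence of increasingly sensitive tests. For finite zero-sum ARAT games and orders $m,n\ge0$ we prove the following.

- The patient algorithm, with a test of order $m$ for player 1 and of order $n$ for player 2, terminates on all games if and only if $m>n$. When $m\le n$ there is a cycle in which every move is forced (Theorem 3.3).
- If the players may move in any order, then from every pair of pure stationary strategies some sequence of improvements of order $n$ leads to a pair which admits none. A memoryless randomized algorithm using only Howard's test therefore solves every such game with probability one (Theorem 3.4).

As in [4], the average payoff result rests on a discounted one. Theorem 2.2 says that small improvements can be ignored at the cost of a factor which depends only on the transition probabilities. The direct argument gives a factor of order $1/(1-\beta)$ for discount factor $\beta$, which amounts to one additional order of test.

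It is known that naive patient iteration can cycle at steps where the average payoff does not change [1, Section 6]. Our example shows that this persists at every order, with the deviation as relative value, however the improvements are selected. It is also known that abandoning patience permits cycles even in discounted games [18, 6]. Our positive result is thus that a terminating sequence always exists, a property like the weak acyclicity of Young [21].

The proof borrows two ideas. Its first half adapts Lemke's algorithm, in the form given for discounted games by Fearnley, Jurdziński and Savani [7]. Its second half moves a vector in a direction found by solving a game on the tight actions, as in Kozachinskiy's polyhedral value iteration [11]. Our subject is which improvements are needed, rather than running time. For recent progress on the latter see [13], and for sensitive optimality obtained from an explicit discount factor see [8].

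### 1.2. ARAT games.

A **game** has states $S=\{1,\dots,N\}$ and a finite nonempty action set $A^i(s)$ for each player $i\in\{1,2\}$ and state $s$. We take these sets to be disjoint and write $A$ for their union. Each action $a$ has a reward $r_a\in\mathbf R$ and a nonnegative row vector $p_a\in\mathbf R^N$.

If $a\in A^1(s)$ and $b\in A^2(s)$ are chosen, player 2 pays $r_a+r_b$ to player 1. The next state has distribution $p_a+p_b$, which is required to be a probability vector. We put $\varepsilon_a=1$ for actions of player 1 (he, the maximizer) and $\varepsilon_a=-1$ for actions of player 2 (she, the minimizer).

By the **transition law** we mean all these data except the reward vector $r\in\mathbf R^A$. In a game of perfect information, the player who has no choice in a state is given one action there, with $r_a=0$ and $p_a=0$.

### 1.3. Strategies and switches.

All strategies are pure and stationary. A **pair** $\sigma=(f,g)$ selects one action from every $A^i(s)$, and we regard it as a subset of $A$. For $a\in A^i(s)$, let $\sigma_a$ be the action which $\sigma$ selects from $A^i(s)$. The **switch** to $a$ replaces $\sigma_a$ by $a$, giving the pair $\sigma[a]$.

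Let $r(\sigma)\in\mathbf R^N$ and $P(\sigma)$ be the reward vector and transition matrix of $\sigma$. The notation $r(\sigma)$ applies to any vector in $\mathbf R^A$. Let $P^*(\sigma)$ be the Cesàro limit of the powers of $P(\sigma)$. We use the following standard facts [3]: $P^*P=PP^*=P^*$; column $s$ of $P^*$ vanishes exactly when $s$ is transient; and $I-P+P^*$ is invertible. With $D=(I-P+P^*)^{-1}-P^*$, the vectors of the introduction are

$$v(\sigma)=P^*(\sigma)r(\sigma),\qquad y(\sigma)=D(\sigma)r(\sigma),\qquad z(\sigma)=-D(\sigma)^2r(\sigma).$$

For vectors, $x>x'$ means $x\ge x'$ and $x\ne x'$. The maximum norm and its operator norm are written $\|\cdot\|$.

## 2. Games with discounted payoffs.

### 2.1. Discounted payoffs and advantages.

Let $\beta\in(0,1)$ and $\rho=(1-\beta)/\beta$. It is convenient to multiply the discounted payoff $v_\beta(\sigma)$ by $\beta$ and work with

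$$w(\sigma;r)=R(\sigma)r(\sigma),\qquad R(\sigma)=\big((1+\rho)I-P(\sigma)\big)^{-1}.$$

The matrix $R(\sigma)$ is nonnegative, with positive diagonal and row sums $1/\rho$. The expansion of Miller and Veinott [12] gives

$$R(\sigma)=\rho^{-1}P^*(\sigma)+D(\sigma)-\rho D(\sigma)^2+O(\rho^2)\qquad(\rho\to0).\tag{1}$$

The matrix $Q(\sigma)=R(\sigma)-\rho^{-1}P^*(\sigma)$ therefore converges as $\rho\to0$, and it has norm at most $2/\rho$. So there is a constant $B$, depending only on the transition law, with $\|Q(\sigma)\|\le B$ for all $\sigma$ and $\rho$.

For an action $a$ and a vector $u\in\mathbf R^N$, define

$$\delta_a(\sigma)=\varepsilon_a(p_a-p_{\sigma_a}),\qquad \Delta_a(\sigma;r,u)=\varepsilon_a(r_a-r_{\sigma_a})+\delta_a(\sigma)u .$$

Note that $|\delta_a(\sigma)u|\le2\|u\|$. The **advantage** of $a$ at $\sigma$ is

$$\alpha_a(\sigma;r)=\Delta_a\big(\sigma;r,w(\sigma;r)\big).$$

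It is what the owner of $a$ gains by using it once and then returning to $\sigma$. It is linear in $r$ and vanishes for $a\in\sigma$. We omit $r$ when the true rewards are meant.

For any two pairs $\sigma$ and $\tau$, the definition gives

$$\Delta_a(\tau;r,u)=\Delta_a(\sigma;r,u)-\Delta_{\tau_a}(\sigma;r,u).\tag{2}$$

If $\tau$ uses $a\in A^1(s)$ and $b\in A^2(s)$, then additivity gives

$$\big[r(\tau)+P(\tau)u-r(\sigma)-P(\sigma)u\big](s)=\Delta_a(\sigma;r,u)-\Delta_b(\sigma;r,u).\tag{3}$$

Taking $u=w(\sigma)$, we obtain

$$w(\tau)-w(\sigma)=R(\tau)\xi,\qquad\text{where }\xi(s)=\alpha_a(\sigma)-\alpha_b(\sigma).\tag{4}$$

In particular, a pair with no positive advantage is $\beta$-optimal. The first part of the next lemma is the Patience Theorem [4, Theorem 2.3].

**Lemma 2.1.** *Fix $r$ and $\beta$.*

1. *Suppose player 1 has no action of positive advantage at $(f,g)$, and $g'\ne g$ is obtained from $g$ by adopting actions of positive advantage. Then $w(f',g')<w(f,g)$ for every $f'$.*
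2. *If $\sigma\subseteq T\subseteq A$, some finite sequence of switches to actions of $T$, each with positive advantage, leads from $\sigma$ to a pair at which no action of $T$ has positive advantage.*

*Proof.* Part 1 follows from (4), since $\xi<0$. For part 2, restrict the game to $T$ and let player 2 switch only when player 1 cannot. Each switch by player 1 increases $w$, by (4), so he makes finitely many in succession. By part 1, $w$ decreases from each pair at which player 2 switches to the next such pair. □

### 2.2. Policy improvement with a tolerance.

For $\eta>0$, an **$\eta$-path** is a finite, possibly empty, sequence of switches, each of which has advantage greater than $\eta$ at the pair where it is made. The switches may belong to either player, in any order.

**Theorem 2.2 (Impatience Theorem).** *For each ARAT transition law there is a constant $C$ with the following property. For all rewards $r\in\mathbf R^A$, all $\beta\in(0,1)$, all $\eta>0$ and every pair $\sigma$, some $\eta$-path leads from $\sigma$ to a pair at which every advantage is at most $C\eta$.*

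For $\beta$ bounded away from 1 it is enough to walk directly toward an optimal pair, as one does in a unique sink orientation [17].

**Lemma 2.3.** *From every pair, some $\eta$-path leads to a pair at which every advantage is at most $(1+2/\rho)\eta$.*

*Proof.* By Lemma 2.1 there is a pair $\sigma^*=(f^*,g^*)$ with no positive advantage. Switch to actions of $\sigma^*$ as long as one of them has advantage greater than $\eta$. After at most $2N$ switches this stops, at $\tau=(f,g)$ say. By (4),

$$w(\sigma^*)\le w(f^*,g)\le w(\tau)+\eta/\rho,\qquad w(\sigma^*)\ge w(f,g^*)\ge w(\tau)-\eta/\rho$$

in every coordinate. So for any action $a$, (2) gives

$$\alpha_a(\tau)=\Delta_a\big(\sigma^*;r,w(\tau)\big)+\alpha_{\sigma^*_a}(\tau)\le 2\eta/\rho+\eta.\qquad\square$$

For small $\rho$ we proceed in two stages. The first reaches a pair which is exactly optimal for slightly altered rewards. We penalize the unused actions until the starting pair is optimal, and then reduce the penalties. Generic penalties force the resulting switches to have large advantage, provided that each action is penalized as soon as it is abandoned.

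**Lemma 2.4.** *There are constants $K,\rho_0>0$, depending only on the transition law, with the following property. For $\rho\le\rho_0$ and any $r$, $\eta$ and $\sigma$, there are an $\eta$-path from $\sigma$ to a pair $\tau$ and a vector $e\in\mathbf R^A$ such that $\|e\|\le K\eta$ and $\alpha_a(\tau;r+e)\le0$ for all $a$.*

*Proof.* For $\pi\in(0,1)^A$ and $U\subseteq A$, define $d^U\in\mathbf R^A$ by $d^U_a=-\varepsilon_a\pi_a$ for $a\in U$ and $d^U_a=0$ otherwise. Let $\tau$ be a pair and $a\in U\setminus\tau$. By (1), as $\rho\to0$,

$$\alpha_a(\tau;d^U)=\rho^{-1}\delta_a(\tau)P^*(\tau)d^U(\tau)+\Big[\varepsilon_a(d^U_a-d^U_{\tau_a})+\delta_a(\tau)D(\tau)d^U(\tau)\Big]+o(1).$$

The bracket is a linear form in $\pi$. Since $a\notin\tau$, the coefficient of $\pi_a$ in it is $-1$. There are finitely many such forms, so we may fix $\pi$ at which none vanishes. Each $|\alpha_a(\tau;d^U)|$ then tends to infinity or to a positive limit. Hence there are $c,\rho_0>0$, depending only on the transition law, such that

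$$|\alpha_a(\tau;d^U)|\ge c\qquad\text{for all }\tau,\ U,\ a\in U\setminus\tau\text{ and }\rho\le\rho_0.\tag{5}$$

Now fix $\rho\le\rho_0$, $r$, $\eta$ and $\sigma$. Call a triple $(\tau,U,t)$ *admissible* if

- some $\eta$-path for the true rewards leads from $\sigma$ to $\tau$;
- $U\supseteq A\setminus\tau$ and $t\ge\eta/c$;
- $\alpha_a(\tau;r+td^U)\le0$ for all $a$.

The triple $(\sigma,A\setminus\sigma,t)$ is admissible for large $t$, since the advantage of $a\notin\sigma$ is then $\alpha_a(\sigma;r)-t\pi_a$. For each $\tau$ and $U$ the admissible values of $t$ form a closed set. We may therefore choose an admissible triple $(\tau,U,t)$ with $t$ least and, subject to that, with $|U|$ greatest. It suffices to show that $t=\eta/c$, for then we can take $e=td^U$ and $K=1/c$.

Suppose $t>\eta/c$. Put $r'=r+td^U$ and $T=\{a:\alpha_a(\tau;r')=0\}$. By (4) and (2), all pairs contained in $T$ have the same payoff and the same advantages for the rewards $r'$. Apply Lemma 2.1(2) to $T$ with the *true* rewards $r$, obtaining pairs $\tau=\tau^0,\tau^1,\dots,\tau^k$. We show by induction that each $(\tau^j,U,t)$ is admissible.

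Assume this for $j$, and let $\tau^{j+1}=\tau^j[a]$. Then $a\in U\setminus\tau^j$. Since $a\in T$,

$$0<\alpha_a(\tau^j;r)=-t\,\alpha_a(\tau^j;d^U).$$

By (5) this advantage is at least $tc>\eta$, so an $\eta$-path reaches $\tau^{j+1}$. Let $b$ be the abandoned action and put $U'=U\cup\{b\}$. As $b\notin\tau^{j+1}$, replacing $U$ by $U'$ leaves the payoff of $\tau^{j+1}$ unchanged, and its only possible effect on advantages is to lower that of $b$. Thus $(\tau^{j+1},U',t)$ is admissible. The choice of $U$ forces $U'=U$, which completes the induction.

Finally, consider the affine functions $t'\mapsto\alpha_a(\tau^k;r+t'd^U)$. For $a\in T$ the function vanishes at $t$ and is nonpositive at $0$, so it is nonpositive on $[0,t]$. For $a\notin T$ it is negative at $t$. Hence $(\tau^k,U,t')$ is admissible for some $t'<t$, a contradiction. □

This does not yet prove the theorem. On a recurrent class, an alteration of order $\eta$ in the rewards can change the payoff by order $\eta/\rho$. The second stage removes this error without creating any new recurrent class.

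Write $\tau\preceq\sigma$ if the two pairs use the same actions in every state which is recurrent under $\tau$. Every recurrent class of $\tau$ is then a recurrent class of $\sigma$, so the relation is transitive. Since the rows of $P^*(\tau)$ are supported on recurrent states, $P^*(\tau)P(\sigma)=P^*(\tau)P(\tau)=P^*(\tau)$. Thus $\tau\preceq\sigma$ implies

$$P^*(\tau)P^*(\sigma)=P^*(\tau)\qquad\text{and}\qquad P^*(\tau)e(\tau)=P^*(\tau)e(\sigma)\quad\text{for all }e\in\mathbf R^A.\tag{6}$$

Given $q\in\mathbf R^N$, put $h(\tau)=P^*(\tau)q$. We call the switch from $\tau$ to $\tau[a]$ a **$q$-switch** if $\delta_a(\tau)h(\tau)>0$.

**Lemma 2.5.** *Every $q$-switch satisfies $\tau[a]\preceq\tau$. If $\tau\subseteq T\subseteq A$, some finite sequence of $q$-switches to actions of $T$ leads from $\tau$ to a pair which admits no $q$-switch to an action of $T$.*

*Proof.* Let $h=h(\tau)$, so that $P(\tau)h=h$. For a $q$-switch in state $s$, the vector $P(\tau[a])h-h$ is nonzero at $s$ and zero elsewhere. It is annihilated by $P^*(\tau[a])$, so $s$ is transient under $\tau[a]$. This proves the first assertion.

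If $\tau'\preceq\tau$, then $h(\tau')=P^*(\tau')h$ by (6). Iterating $P(\tau')$ and taking the Cesàro limit, we see that

$$P(\tau')h>h\ \Longrightarrow\ h(\tau')>h,\qquad\qquad P(\tau')h<h\ \Longrightarrow\ h(\tau')<h.$$

Now make $q$-switches within $T$, letting player 2 switch only when player 1 cannot. By the first implication, player 1 makes finitely many switches in succession. Suppose player 2 switches at $\tau$, and let $\tau'$ be the next pair at which player 1 cannot switch. Then $\tau'\preceq\tau$, and (3) with zero rewards gives $P(\tau')h<h$. So $h(\tau')<h(\tau)$, and player 2 never switches twice from the same pair. □

Fix $r'\in\mathbf R^A$ and $\gamma\in\mathbf R^N$. For a pair $\tau$ and a vector $u$, we say that $(\tau,u)$ is **balanced** if

$$r'(\tau)+P(\tau)u-u=\gamma\qquad\text{and}\qquad\Delta_a(\tau;r',u)\le0\quad\text{for all }a.\tag{7}$$

The next lemma lets us move $u$ as far as we wish while preserving this property.

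**Lemma 2.6.** *Let $(\tau^0,u^0)$ be balanced, $q\in\mathbf R^N$ and $\Theta>0$. Consider two kinds of move from $(\tau,u)$:*

- *a slide of length $\theta>0$, which replaces $u$ by $u+\theta h(\tau)$;*
- *a $q$-switch to an action $a$ with $\Delta_a(\tau;r',u)=0$, which leaves $u$ unchanged.*

*There is a finite sequence of such moves from $(\tau^0,u^0)$ which preserves (7) and whose slides have total length $\Theta$.*

*Proof.* Suppose we are at a balanced $(\tau,u)$ and the total length so far is less than $\Theta$. Let $T=\{a:\Delta_a(\tau;r',u)=0\}$. By (2) and (3), every pair contained in $T$ is balanced with $u$ and has the same numbers $\Delta_a$. Use Lemma 2.5 to reach such a pair, again called $\tau$, with $\delta_a(\tau)h(\tau)\le0$ for all $a\in T$.

A slide preserves the equation in (7), because $P(\tau)h(\tau)=h(\tau)$. It changes $\Delta_a$ at the rate $\delta_a(\tau)h(\tau)$, so a sufficiently short slide also preserves the inequalities. Slide as far as they allow, stopping if the total length reaches $\Theta$, and repeat.

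It remains to see that this ends. Suppose we are at $(\tau,u)$ after total length $\theta$. Every earlier pair $\tau'$ satisfies $\tau\preceq\tau'$, so $P^*(\tau)h(\tau')=P^*(\tau)q$ by (6). Hence $P^*(\tau)u=P^*(\tau)(u^0+\theta q)$. Combining this with (7),

$$\big(I-P(\tau)+P^*(\tau)\big)u=r'(\tau)-\gamma+P^*(\tau)(u^0+\theta q).$$

Thus $u$ is determined by $\tau$ and $\theta$, and is affine in $\theta$ with slope $h(\tau)$. For each $\tau$, the values of $\theta$ at which this vector satisfies the inequalities in (7) form a closed interval. A slide with $\tau$ which stops short of $\Theta$ ends at the right endpoint of that interval. So no pair is used for two slides. □

We shall need the switches in Lemma 2.6 to have large advantage. For this we slide only in directions taken from a fixed finite set, using an elementary sign-compatible decomposition.

**Lemma 2.7.** *For every finite set $\mathcal L$ of linear forms on $\mathbf R^N$ there is $c'>0$ with the following property. Every $x\in\mathbf R^N$ can be written as $x=\sum_{j=1}^k\lambda_jq_j$, where*

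$$k\le N,\qquad\lambda_j>0,\qquad\|q_j\|_1=1,\qquad\sum_j\lambda_j=\|x\|_1,$$

*in such a way that, whenever $\ell\in\mathcal L$ and $\ell(q_j)>0$, we have $\ell(q_j)\ge c'$ and $\ell(q_i)\ge0$ for all $i$.*

*Proof.* Add the coordinate forms to $\mathcal L$. Requiring either $\ell\ge0$ or $\ell\le0$ for each $\ell\in\mathcal L$ defines a polyhedral cone inside an orthant. These finitely many cones cover $\mathbf R^N$. Fix a finite set of generators with $\|q\|_1=1$ for each, and let $c'$ be the least positive value of a form in $\mathcal L$ at a generator. Now apply Carathéodory's theorem in a cone containing $x$. The identity for $\sum_j\lambda_j$ holds because $\|\cdot\|_1$ is additive on an orthant. □

We can now carry out the second stage.

*Proof of Theorem 2.2.* Lemma 2.3 settles the case $\rho>\rho_0$, with constant $1+2/\rho_0$. Let $\rho\le\rho_0$. After following the path of Lemma 2.4, we may assume that $\sigma$ has no positive advantage for rewards $r'=r+e$ with $\|e\|\le K\eta$. Put

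$$u^0=w(\sigma;r'),\qquad\gamma=\rho u^0,\qquad x=-e(\sigma)/\rho .$$

Then $(\sigma,u^0)$ is balanced, and $\|x\|_1\le2NK\eta/\rho$.

We first estimate the true advantages at any balanced $(\tau,u)$ with $\tau\preceq\sigma$ and $\|u-u^0\|\le\|x\|_1$. Let $\zeta=e(\tau)+\rho(u-u^0)$, so that $\|\zeta\|\le2K(N+1)\eta$. The equation in (7) gives

$$\big((1+\rho)I-P(\tau)\big)\big(w(\tau;r)-u\big)=r(\tau)+P(\tau)u-u-\rho u=-\zeta .$$

Multiplying by $R(\tau)=\rho^{-1}P^*(\tau)+Q(\tau)$ and using (6), we get

$$w(\tau;r)-u=P^*(\tau)(x+u^0-u)-Q(\tau)\zeta .$$

Moreover,

$$\alpha_a(\tau;r)=\Delta_a(\tau;r',u)-\varepsilon_a(e_a-e_{\tau_a})+\delta_a(\tau)\big(w(\tau;r)-u\big).$$

Write $\ell_{\tau,a}$ for the linear form $\delta_a(\tau)P^*(\tau)$, and put $E=2K+4BK(N+1)$. The last two displays yield

$$\big|\alpha_a(\tau;r)-\Delta_a(\tau;r',u)-\ell_{\tau,a}(x+u^0-u)\big|\le E\eta .\tag{8}$$

Decompose $x=\sum_j\lambda_jq_j$ by Lemma 2.7, taking for $\mathcal L$ the forms $\ell_{\tau,a}$ for all pairs and actions. The constant $c'$ depends only on the transition law. Put $M=(E+2)\eta/c'$. Starting from $(\sigma,u^0)$, apply Lemma 2.6 with $q=q_j$ and $\Theta=\lambda_j-M$, in turn for each $j$ with $\lambda_j>M$.

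At any point $(\tau,u)$ of this process, let $\theta_i$ be the length used so far for $q_i$. By Lemma 2.5, $\tau\preceq\tau'$ for every earlier pair $\tau'$, including $\sigma$. Also $\|u-u^0\|\le\sum_i\theta_i\le\|x\|_1$. So (8) applies, and by (6),

$$\ell_{\tau,a}(x+u^0-u)=\sum_i(\lambda_i-\theta_i)\,\ell_{\tau,a}(q_i).\tag{9}$$

When a $q_j$-switch to $a$ is made, we have $\Delta_a(\tau;r',u)=0$, $\ell_{\tau,a}(q_j)>0$ and $\lambda_j-\theta_j\ge M$. By Lemma 2.7, every term of (9) is nonnegative and the $j$th is at least $Mc'$. By (8), the true advantage is at least $Mc'-E\eta=2\eta$. The switches therefore form an $\eta$-path.

At the end, $0\le\lambda_i-\theta_i\le M$ for all $i$, so (9) is at most $2NM$. Since $\Delta_a(\tau;r',u)\le0$, it follows from (8) that

$$\alpha_a(\tau;r)\le\Big(E+\frac{2N(E+2)}{c'}\Big)\eta\qquad\text{for all }a.$$

This constant depends only on the transition law. □

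## 3. Games with average payoffs.

### 3.1. Improvements of order $n$.

We now fix the rewards and let $\rho\to0$. Each advantage is a rational function of $\rho$. It is therefore either identically zero or asymptotic to $c\rho^k$ for some $c\ne0$ and some integer $k\ge-1$.

**Definition 3.1.** Let $n\ge0$ be an integer. An action $a$ is an **$n$-improvement** at $\sigma$ if $\alpha_a(\sigma)\sim c\rho^k$ with $c>0$ and $k\le n$. A pair is **$n$-stable** if neither player has an $n$-improvement.

By (1),

$$\alpha_a(\sigma)=\rho^{-1}\delta_a(\sigma)v(\sigma)+\Delta_a\big(\sigma;r,y(\sigma)\big)+\rho\,\delta_a(\sigma)z(\sigma)+O(\rho^2).$$

Thus $a$ is a 0-improvement exactly when

$$\delta_a(\sigma)v(\sigma)>0,\qquad\text{or}\qquad\delta_a(\sigma)v(\sigma)=0\ \text{ and }\ \Delta_a\big(\sigma;r,y(\sigma)\big)>0.\tag{10}$$

This is Howard's test, and it defines the sets $G(s,\cdot\mid\cdot)$ of [4]. The 1-improvements are these actions together with those in Veinott's sets $H(s,\cdot\mid\cdot)$.

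**Lemma 3.2.** *If player 1 has no $n$-improvement at $(f,g)$, then $w(f',g)\le w(f,g)+O(\rho^n)$ for every $f'$. If player 2 has none, then $w(f,g')\ge w(f,g)-O(\rho^n)$ for every $g'$.*

*Proof.* The advantages of the player concerned are bounded above by $O(\rho^{n+1})$. Apply (4), recalling that $R$ is nonnegative with row sums $1/\rho$. □

Since $\rho w\to v$, a 0-stable pair is average optimal. In a 1-stable pair each strategy is also bias optimal against the other, which is called 1-optimal in [4]. In general, the strategies of an $n$-stable pair are $(n-1)$-discount optimal against each other in the sense of [20].

### 3.2. Patient policy improvement.

The following scheme allows the two players to use tests of different orders. For $(m,n)=(1,0)$ it is the algorithm of [4], with Veinott's iteration started from the current strategy of player 1.

---

**Algorithm 1** Patient improvement of orders $(m,n)$

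1. Start from any pair.
2. While player 1 has an $m$-improvement, let him adopt $m$-improvements in one or more states.
3. If player 2 has no $n$-improvement, return the current pair.
4. Otherwise let her adopt $n$-improvements in one or more states, and go to line 2.

---

**Theorem 3.3.** *Let $m,n\ge0$. If $m>n$, every run of Algorithm 1 on every ARAT game terminates. If $m\le n$, there are a perfect information game with $4m+4$ states and a starting pair from which Algorithm 1 has exactly one run, and this run never terminates.*

*Proof.* For $m>n$ we follow the argument of [4]. Improvements have positive advantage for all small $\rho$, so line 2 terminates by (4). Suppose line 4 changes $g$ to $g'$ at the pair $(f,g)$. Let $\hat f$ be a best reply to $g$ for all small $\rho$, which exists by [3]. Lemma 3.2 gives $w(\hat f,g)=w(f,g)+O(\rho^m)$. Hence

$$\alpha_b(\hat f,g)=\alpha_b(f,g)+O(\rho^m)$$

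for each action $b$ of player 2. As $m>n$, the actions she adopts have positive advantage at $(\hat f,g)$ for small $\rho$. By Lemma 2.1(1), player 1's optimal discounted payoff against $g'$ is smaller than against $g$. There are finitely many possible steps, so one value of $\rho$ serves for all of them, and no strategy of player 2 recurs.

For $m\le n$ we construct a game $\Gamma_m$. In $\Gamma_0$, player 1 moves in states $s_1,s_2$ and player 2 in states $t_1,t_2$. Writing $j=3-i$, the actions are as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
| $s_i$ | S (stay) | $0$ | $s_i$ |
| $s_i$ | L (leave) | $0$ | $t_i$ with probability $2/3$, $t_j$ with probability $1/3$ |
| $t_i$ | O (own side) | $-1$ | $s_i$ |
| $t_i$ | X (cross) | $+1$ | $s_j$ |

To obtain $\Gamma_m$, replace each of the four actions of player 2 by a deterministic path of $m+1$ steps through $m$ new states without choices. An original reward $\pm1$ becomes the sequence $\pm(-1)^k\binom mk$, $k=0,\dots,m$. Its discounted sum is $\pm\kappa$, where $\kappa=(1-\beta)^m\sim\rho^m$.

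We denote a pair by its actions at $s_1s_2\,/\,t_1t_2$. Put $\mu=\beta^{m+1}$ and $x_i=v_\beta(s_i)/\kappa$. In units of $\kappa$, using O once at $t_i$ is worth $-1+\mu x_i$, and using X once is worth $1+\mu x_j$. At $s_i$, using S once is worth $\beta x_i$, and using L once is worth $\beta$ times the weighted mean of the current payoffs at $t_i$ and $t_j$. We have $x_i=0$ whenever the pair uses S at $s_i$. The other payoffs we need are

$$\text{SL/OO: }x_2=\frac{-\beta}{1-\frac23\beta\mu},\qquad\text{SL/XO: }x_2=\frac{-\beta}{3(1-\beta\mu)},\qquad\text{LS/XO: }x_1=\frac\beta3 .$$

Substitution gives the following limits, as $\beta\to1$, of $\alpha_a/\kappa$ for the unused action $a$ in each state.

| Pair | $s_1$ | $s_2$ | $t_1$ | $t_2$ |
|---|---|---|---|---|
| SL/OO | $-2$ | $0$ | $1$ | $-5$ |
| SL/XO | $-\infty$ | $\dfrac1{3(m+2)}$ | $-\infty$ | $-\infty$ |
| SS/XO | $1/3$ | $-1/3$ | $2$ | $-2$ |
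| LS/XO | $0$ | $-1/3$ | $5/3$ | $-7/3$ |

The $m$-improvements of player 1 correspond to the positive entries in his two columns. No entry of player 2 is zero, so for every $n\ge m$ her $n$-improvements likewise correspond to her positive entries. Since player 1 has priority, the algorithm has no choice but

$$\text{SL/OO}\to\text{SL/XO}\to\text{SS/XO}\to\text{LS/XO}\to\text{LS/OO}.$$

The last pair is the image of the first under the symmetry which exchanges the indices 1 and 2. Four more forced steps return to SL/OO. □

### 3.3. Policy improvement without patience.

We now give both players the same test, and let neither of them wait.

---

**Algorithm 2** Random improvement of order $n$

1. Start from any pair.
2. Find the $n$-improvements of both players at the current pair. If there are none, return the pair.
3. For every set $A^i(s)$ containing one of these improvements, toss an independent fair coin. On heads, adopt one of the improvements in that set, chosen uniformly at random.
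4. Go to line 2.

---

The work for our main result was done in Section 2. Because the constant there does not depend on $\beta$, we can place the tolerance between two consecutive powers of $\rho$.

**Theorem 3.4.** *In every finite zero-sum ARAT game, for every $n\ge0$ and every starting pair, some finite sequence of switches to $n$-improvements leads to an $n$-stable pair. Algorithm 2 returns an $n$-stable pair with probability one, and its expected number of iterations is finite. For $n=0$ it uses only Howard's test (10), and the returned pair is average optimal.*

*Proof.* Let $C$ be the constant of Theorem 2.2, and put $\eta=\rho^{n+1/2}$. There are finitely many pairs and actions. So we can fix $\rho$ small enough that, at every pair, each $n$-improvement has advantage greater than $C\eta$ and each other action has advantage at most $\eta$. The path given by Theorem 2.2 then consists of $n$-improvements and ends at an $n$-stable pair.

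Let $L$ be the number of pairs. After repetitions are removed, this path has fewer than $L$ switches. An iteration of Algorithm 2 makes any prescribed switch to an $n$-improvement, and no other change, with probability at least $\nu=2^{-2N}/|A|$. From every pair, the algorithm therefore stops within $L$ iterations with probability at least $\nu^L$. This gives termination and the finite expectation. Average optimality follows from Lemma 3.2. □

## 4. Remarks on the algorithms.

### 4.1. The four-state example.

In $\Gamma_0$ the way out of the cycle is at SS/XO. If player 2 moves there without waiting, she reaches SS/OO, where every unused action has negative advantage for every $\beta$. The example also shows why the direct walk of Lemma 2.3 cannot prove Theorem 3.4: the only 0-improvement at SL/OO leads away from this optimal pair.

Exchanging the roles of the players does not repair Algorithm 1. Take the disjoint union of $\Gamma_0$ with a copy in which the players are exchanged and the rewards negated. Whichever player waits, one of the two copies stays on its cycle.

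The freedom of order in Theorem 2.2 is also necessary. Given $C\ge1$, choose $\eta<1/(6C)$, and take $\beta$ close to 1 in $\Gamma_0$. Consider an $\eta$-path from SL/OO on which player 2 switches only when player 1 has no advantage above $\eta$. By the table, it stays on the cycle, and every pair on the cycle has an advantage greater than $C\eta$.

### 4.2. Implementation and open questions.

For $n=0$, an iteration of Algorithm 2 computes $v$ and $y$ for one Markov chain, exactly as in the one-player method. No discount factor or perturbation is used outside the proof.

The randomization can be traded for memory. At each pair, use its improving switches in cyclic order on successive visits. In an infinite run, the pairs visited infinitely often would be closed under improving switches, so by Theorem 3.4 they would include a stable pair. The run would have stopped there.

Neither version comes with a useful bound on its running time. We do not know whether the paths in Theorem 3.4 can always be chosen of polynomial length, or whether the constant in Theorem 2.2 can be bounded in terms of the number of actions alone.

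## REFERENCES

[1] M. Akian, J. Cochet-Terrasson, S. Detournay and S. Gaubert, Policy iteration algorithm for zero-sum multichain stochastic games with mean payoff and perfect information, preprint, arXiv:1208.0446.

[2] K. Avrachenkov, L. Cottatellucci and L. Maggi, Algorithms for uniform optimal strategies in two-player zero-sum stochastic games with perfect information, *Operations Research Letters*, **40** (2012), 56–60.

[3] D. Blackwell, Discrete dynamic programming, *The Annals of Mathematical Statistics*, **33** (1962), 719–726.

[4] M. Bourque and T. E. S. Raghavan, Policy improvement for perfect information additive reward and additive transition stochastic games with discounted and average payoffs, *Journal of Dynamics and Games*, **1** (2014), 347–361.

[5] J. Cochet-Terrasson and S. Gaubert, A policy iteration algorithm for zero-sum stochastic games with mean payoff, *Comptes Rendus Mathematique*, **343** (2006), 377–382.

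[6] A. Condon, On algorithms for simple stochastic games, in *Advances in Computational Complexity Theory*, DIMACS Series, 13, American Mathematical Society, 1993.

[7] J. Fearnley, M. Jurdziński and R. Savani, Linear complementarity algorithms for infinite games, arXiv:0909.5653.

[8] S. Gaubert, J. Grand-Clément and R. D. Katz, Thresholds for sensitive optimality and Blackwell optimality in stochastic games, arXiv:2506.18545.

[9] A. J. Hoffman and R. M. Karp, On nonterminating stochastic games, *Management Science*, **12** (1966), 359–370.

[10] R. A. Howard, *Dynamic Programming and Markov Processes*, Technology Press of M.I.T. and Wiley, 1960.

[11] A. Kozachinskiy, Polyhedral value iteration for discounted games and energy games, arXiv:2007.08575.

[12] B. L. Miller and A. F. Veinott, Discrete dynamic programming with a small interest rate, *The Annals of Mathematical Statistics*, **40** (1969), 366–370.

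[13] OpenAI, Turn-based stochastic mean-payoff games in deterministic quasipolynomial time, preprint, github.com/openai/math, 2026.

[14] T. E. S. Raghavan and Z. Syed, A policy-improvement type algorithm for solving zero-sum two-person stochastic games of perfect information, *Mathematical Programming*, **95** (2003), 513–532.

[15] T. E. S. Raghavan, S. H. Tijs and O. J. Vrieze, On stochastic games with additive reward and transition structure, *Journal of Optimization Theory and Applications*, **47** (1985), 451–464.

[16] L. S. Shapley, Stochastic games, *Proceedings of the National Academy of Sciences of the United States of America*, **39** (1953), 1095–1100.

[17] T. Szabó and E. Welzl, Unique sink orientations of cubes, in *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001, 547–555.

[18] J. van der Wal, Discounted Markov games: generalized policy iteration method, *Journal of Optimization Theory and Applications*, **25** (1978), 125–138.

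[19] A. F. Veinott, On finding optimal policies in discrete dynamic programming with no discounting, *The Annals of Mathematical Statistics*, **37** (1966), 1284–1294.

[20] A. F. Veinott, Discrete dynamic programming with sensitive discount optimality criteria, *The Annals of Mathematical Statistics*, **40** (1969), 1635–1660.

[21] H. P. Young, The evolution of conventions, *Econometrica*, **61** (1993), 57–84.
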